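# ADMM with a Swept Penalty: An Objective-Independent Rate for Separable Convex Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Solvers for sparse and low-rank models often run the alternating direction method of multipliers (ADMM) with a penalty that is multiplied by a constant at every iteration. We study this rule run alternately downward and upward, with shrinking amplitude. Consider any coordinate-separable closed convex objective under linear equality constraints, with a Karush–Kuhn–Tucker (KKT) point. With a schedule fixed in advance, projection-form ADMM and its linearized version bring the KKT residual below ε times the initial distance in O(χ² log²(1/ε) + χ log⁴(1/ε)) iterations. The condition number χ depends only on the constraint matrix. No smoothness, strong convexity, or error bound is assumed. In particular, ADMM approximates an optimal solution of any solvable totally unimodular linear program in time polynomial in the input length and log(1/ε), without restarts or variable fixing. A variant with inner momentum has nearly linear dependence on χ. Conversely, a two-variable program forces every nondecreasing penalty sequence to take a power of 1/ε iterations, even with dual momentum. For preset schedules in the basic iteration, the factor χ² is necessary, and the result does not extend to the nuclear norm.**

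## I. INTRODUCTION

Many models in signal processing and data analysis minimize a sum of scalar convex functions under linear constraints:

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t. } Ax=b. \tag{1}$$

After auxiliary variables are introduced, (1) covers basis pursuit, the lasso, sparse representation with sparse errors, and anisotropic total variation. It also covers linear programming, network flow with convex costs, and optimal transport.

ADMM is a standard solver for such models, and its speed is sensitive to the penalty $\mu$. In the sparse and low-rank literature, a common rule is $\mu_{k+1}=\kappa\mu_k$ with $\kappa>1$ [2]. Wu and Ding [1] combine this rule with nonconvex rank surrogates and a momentum term on the multiplier, aiming at linear convergence to a KKT point. The estimate they derive is $O(1/K)$ for squared step lengths. In their experiments, even convex robust principal component analysis (RPCA) settles at different errors with and without momentum, so stalling is an issue before nonconvexity enters.

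This suggests a basic question. Can a penalty rule alone give ADMM an iteration count polylogarithmic in the accuracy, whatever the regularizer and the data? We answer it for problem (1). The contributions are as follows.

(A) We give a preset schedule that multiplies or divides $\mu$ by $\kappa$ at each step. Whenever (1) has a KKT point, it reaches relative residual $\varepsilon$ in $O(\chi^2\log^2(1/\varepsilon)+\chi\log^4(1/\varepsilon))$ iterations. Here $\chi$ depends only on $A$, and the hidden constant is absolute (Theorem 4).

(B) A variant with momentum in an inner loop needs $O(\chi)$ matrix–vector products and proximal steps, up to logarithmic factors (Theorem 5).

(C) For totally unimodular linear programs, including minimum-cost flow and optimal transport with integer data, the bounds are polynomial in the input length and $\log(1/\varepsilon)$ (Corollary 1). To our knowledge, no such bound was known for ADMM with only its penalty varied.

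(D) The penalty has to decrease at some point. On a two-variable program, every nondecreasing sequence needs $\Omega(\varepsilon^{-1/2})$ iterations, or $\Omega(\varepsilon^{-1/3})$ with dual momentum (Theorem 6).

(E) For preset schedules, the factor $\chi^2$ in (A) is necessary, and the same iteration has worst-case residual $\Omega(K^{-1/2})$ on convex RPCA (Theorem 7).

The positive results concern entrywise convex terms. They do not cover the spectral or nonconvex terms of [1].

**Notations**: $\|\cdot\|$ is the Euclidean norm or the operator norm, $\partial f$ is the subdifferential, and $\operatorname{prox}_{tf}(z)$ minimizes $tf(x)+\|x-z\|^2/2$. The matrix $A_B$ consists of the columns of $A$ indexed by $B$. The function $\iota_C$ is zero on $C$ and $+\infty$ elsewhere.

## II. BACKGROUND AND RELATED WORK

### A. ADMM and its linearized form

[**Assumption 1**] Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex. There is a KKT pair $(x^*,\lambda^*)$, that is, $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$.

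[**Assumption 2**] $A\in\mathbb R^{m\times n}$ has full row rank and $\|A\|\le1$.

Assumption 2 is a normalization. We study the iteration

$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{f/\mu_k}\!\big(x^k-A^T(Ax^k-b)+A^T\lambda^k/\mu_k\big),\\ \lambda^{k+1}&=\lambda^k-\mu_k(Ax^{k+1}-b).\end{aligned}\tag{2}$$

Classical ADMM is a special case. Let $\Pi$ be the projection onto $\{z:Az=b\}$. ADMM for the splitting $z=x$ reads

$$\begin{aligned}z^{k+1}&=\Pi(x^k-y^k/\mu_k),\\ x^{k+1}&=\operatorname{prox}_{f/\mu_k}(z^{k+1}+y^k/\mu_k),\\ y^{k+1}&=y^k+\mu_k(z^{k+1}-x^{k+1}).\end{aligned}\tag{3}$$

Write the constraints so that $AA^T=I$. Then $\Pi(w)=w-A^T(Aw-b)$, and (3) becomes (2) with $\lambda^k=Ay^k$.

For general $A$, (2) is linearized ADMM with parallel splitting [3], which solves no linear systems. For constant $\mu$, it is the primal–dual hybrid gradient method (PDHG) [4].

We measure the error and the initial distance by

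$$\operatorname{res}(x,\lambda)^2=\|Ax-b\|^2+\operatorname{dist}(A^T\lambda,\partial f(x))^2,$$

$$R^2=\|x^0-x^*\|^2+\|\lambda^0-\lambda^*\|^2.$$

A small residual means that $x$ solves (1) exactly after a small change of $b$ and a small linear perturbation of $f$.

### B. Penalty rules and convergence rates

Convergence is known for penalties with summable relative changes [5], and for certain slowly increasing penalties [2], [6]. Lin, Chen, and Ma [2] also show that convergence to an optimum can fail when $\sum_k1/\mu_k<\infty$.

With a fixed penalty, the residual is $O(K^{-1/2})$ [7]. Linear rates hold locally under regularity conditions [8], [9], and globally for linear programs [10], [11]. Their constants depend on the objective and the right-hand side. Even for totally unimodular matrices, Hinder's bound for restarted PDHG [12] grows linearly with the largest entry of the data, so it is pseudopolynomial.

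Cycling through parameters of widely different sizes goes back to Peaceman and Rachford [13], whose analysis concerns commuting linear operators.

### C. Complexity governed by the constraint matrix

Our condition number is

$$\chi(A)=\max\{\|A_B^{-1}\|: A_B\text{ is square and invertible}\}\ge1. \tag{4}$$

It is the constant from the theory of scaled projections [14], [15]. It is polynomially bounded for normalized totally unimodular matrices, but can be exponentially large in general.

Bounds governed by the constraint matrix are known for Tardos's algorithm [16], for layered interior point methods [17], and for scaling algorithms in separable convex optimization [18]. The closest earlier result is that of Cole, Hertrich, Tao, and Végh [19]. Their first-order method for linear programming is polynomial in the dimensions and the circuit imbalance, and polylogarithmic in the data. It calls a gradient method on a sequence of modified problems, inside a framework that fixes variables. Algorithm 1 below keeps the problem and the iteration unchanged, and allows every separable convex objective.

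## III. PROPOSED PENALTY SWEEP

### A. The schedule

Fix an integer $J\ge1$ and a number $\chi\ge1$. Set

$$T=\lceil24\chi^2+10^7\chi J^2\rceil,\qquad \kappa=1+1/T,\qquad \mu_k=\kappa^{\ell_k}. \tag{5}$$

The exponents start with $\ell_0=\ell_1=0$. They then move by $\pm1$ per iteration, directly through the successive targets

$$(-1)^j\,4T(J+1-j),\qquad j=1,\dots,J+1. \tag{6}$$

Let $k_j$ be the index at which target $j$ is reached, and put $k_0=1$. The last target is $0$, reached at

$$K=k_{J+1}=1+4TJ(J+1).$$

From then on, $\mu_k=1$. Thus $\log\mu_k$ is a triangular wave with shrinking amplitude. We have not optimized the constants.

---

**Algorithm 1** ADMM with a swept penalty

**Input**: $f,A,b$, any $(x^0,\lambda^0)$, an integer $J\ge1$, and a bound $\chi\ge\chi(A)$.

1) Form the schedule (5)–(6).

2) For $k=0,\dots,K-1$, update $(x^{k+1},\lambda^{k+1})$ by (2).

**Output**: $(x^K,\lambda^K)$.

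---

A small penalty lets $x$ travel along nearly flat directions of the objective. A large penalty does the same for $\lambda$. The task is to show that progress on one side does not destroy the progress on the other.

### B. A variant with momentum

The same schedule can drive the proximal method of multipliers [20]. For $H\ge\chi(A)$, one step is

$$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)-\langle\lambda^k,Ax\rangle+\frac{H\mu_k}{2}\|Ax-b\|^2+\frac{\mu_k}{2H}\|x-x^k\|^2,\\ \lambda^{k+1}&=\lambda^k-H\mu_k(Ax^{k+1}-b).\end{aligned}\tag{7}$$

We solve the subproblem by the accelerated proximal gradient method FISTA [21].

---

**Algorithm 2** Swept penalty with inner momentum

**Input**: $f,A,b$, any $(x^0,\lambda^0)$, integers $J,\nu\ge1$, and $H\ge\chi(A)$.

1) Form the schedule (5)–(6) with $\chi=1$.

2) For $k=0,\dots,K-1$, perform (7), approximating the minimizer by $\nu$ consecutive runs of $\lceil6H\rceil$ FISTA steps, starting from $x^k$.

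**Output**: $\big(\operatorname{prox}_f(x^K+A^T\lambda^K),\ \lambda^K\big)$.

---

## IV. THE ITERATION IN RESIDUAL COORDINATES

We treat the two residuals as independent variables. This exchange of roles is related to Spingarn's partial inverse [22]. Throughout, $t_k=1/\mu_k$.

[**Definition 1**] Let $\chi\ge1$. Let $\Phi(q,p)$ be a $C^2$ function on a product of Euclidean spaces, convex in $q$ and concave in $p$, with $\|\nabla^2_{qp}\Phi\|\le\chi$ everywhere. A *$\chi$-trajectory* is a sequence satisfying

$$u^k=\nabla_q\Phi(q^k,p^k),\qquad \lambda^k=-\nabla_p\Phi(q^k,p^k)\qquad(k\ge1), \tag{8}$$

$$u^{k+1}=u^k-t_kq^{k+1},\qquad \lambda^{k+1}=\lambda^k-p^{k+1}/t_k\qquad(k\ge0). \tag{9}$$

Its residual is $\rho_k=(\|p^k\|^2+t_k^2\|q^k\|^2)^{1/2}$.

Only the mixed block of the Hessian is assumed bounded. Replacing $(\Phi,q,p,u,\lambda,t_k)$ by $(-\Phi,p,q,\lambda,u,1/t_k)$ gives another $\chi$-trajectory, which we call the *mirror*. Its residual is $\rho_k/t_k$.

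Call $f$ *regular* if each $f_i$ is smooth on $\mathbb R$ and $f_i''$ lies between two positive constants. These constants will not enter any estimate, so regularity can be removed by a limit.

[**Theorem 1**]: Let Assumptions 1 and 2 hold, and let $f$ be regular.

(i) Put $M=(I-A^TA)^{1/2}$. For every $\chi\ge\chi(A)$, iteration (2) is a $\chi$-trajectory with

$$u^k=Mx^k,\qquad p^k=Ax^k-b,\qquad q^{k+1}=\mu_kM(x^k-x^{k+1}).$$

(ii) The exact iteration (7) is a $1$-trajectory with

$$u^k=x^k,\qquad p^k=H(Ax^k-b),\qquad q^{k+1}=\mu_k(x^k-x^{k+1}).$$

In both cases,

$$\|u^0-\nabla_q\Phi(0,0)\|^2+\|\lambda^0+\nabla_p\Phi(0,0)\|^2\le R^2. \tag{10}$$

(*Proof*): For (i), define

$$\Phi(q,p)=\max_x\{\langle q,Mx\rangle-f(x):Ax=b+p\}.$$

This function is convex in $q$ and concave in $p$. The maximizer and its multiplier are the unique solution of

$$\nabla f(x)=Mq+A^T\lambda,\qquad Ax=b+p. \tag{11}$$

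They are smooth in $(q,p)$ by the implicit function theorem, and $\nabla_q\Phi=Mx$, $\nabla_p\Phi=-\lambda$.

Differentiating (11) gives $\partial x/\partial p=WA^T(AWA^T)^{-1}$, where $W=(\nabla^2f(x))^{-1}$. Separability makes $W$ diagonal. Cramer's rule and the Cauchy–Binet formula then give the classical identity [15]

$$WA^T(AWA^T)^{-1}=\sum_B\theta_BI_BA_B^{-1},\qquad \theta_B=\frac{\det(A_B)^2\prod_{i\in B}W_{ii}}{\det(AWA^T)}.$$

The sum runs over invertible $A_B$, and $I_B$ consists of the corresponding columns of the identity. The weights are nonnegative and sum to one. Since $\|M\|\le1$, we obtain $\|\nabla^2_{qp}\Phi\|\le\chi(A)$.

The optimality condition of the proximal step in (2) is

$$Mq^{k+1}+A^T\lambda^{k+1}\in\partial f(x^{k+1}), \tag{12}$$

whether or not $f$ is regular. Comparison with (11) gives (8), and (9) holds by definition. At $(q,p)=(0,0)$, the solution of (11) is $(x^*,\lambda^*)$, which gives (10).

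For (ii), use $\Phi(q,p)=\max\{\langle q,x\rangle-Hf(x):Ax=b+p/H\}$. Its optimality condition is $\nabla f(x)=q/H+A^T\lambda$, which is also that of (7). Now $\nabla_q\Phi=x$ and $\nabla_p\Phi=-\lambda$, and the mixed Hessian has norm at most $\chi(A)/H\le1$. ∎

## V. CONVERGENCE ANALYSIS

Fix a $\chi$-trajectory and write $U(s)=\nabla_q\Phi(s,0)$. The map $U$ is monotone, and

$$\|\nabla_q\Phi(s,p)-U(s)\|\le\chi\|p\|. \tag{13}$$

We compare the trajectory with an ideal one whose residual $p$ is always zero. Given a vector $s^i$, define

$$U(s^{k+1})=U(s^k)-t_ks^{k+1}\qquad(k\ge i). \tag{14}$$

Each equation has a unique solution, because it is the optimality condition of a strongly convex problem. Put $d_k=\|u^k-U(s^k)\|$.

[**Theorem 2**]: For $k\ge1$,

$$\|p^{k+1}\|^2+t_k^2\|q^{k+1}\|^2\le\rho_k^2-\|p^{k+1}-p^k\|^2-t_k^2\|q^{k+1}-q^k\|^2. \tag{15}$$

In particular, $\rho_{k+1}\le\rho_k$ whenever $t_{k+1}\le t_k$. For $k\ge i\ge1$, we also have $\|s^{k+1}\|\le\|s^k\|$ and

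$$d_{k+1}^2\le d_k^2+2\chi t_k\|p^{k+1}\|\,\|q^{k+1}-s^{k+1}\|. \tag{16}$$

(*Proof*): The map $(\nabla_q\Phi,-\nabla_p\Phi)$ is monotone. Applying this to two consecutive states and using (9) gives

$$t_k^2\langle q^{k+1},q^{k+1}-q^k\rangle+\langle p^{k+1},p^{k+1}-p^k\rangle\le0.$$

This is (15), the usual monotonicity of the residual [7]. Similarly, monotonicity of $U$ gives $\langle s^{k+1},s^{k+1}-s^k\rangle\le0$, so $\|s^{k+1}\|\le\|s^k\|$.

Subtracting (14) from the first equation of (9) yields

$$d_{k+1}^2\le d_k^2-2t_k\langle u^{k+1}-U(s^{k+1}),\,q^{k+1}-s^{k+1}\rangle.$$

The inner product would be nonnegative with $U(q^{k+1})$ in place of $u^{k+1}$. By (13), these two vectors differ by at most $\chi\|p^{k+1}\|$. This proves (16). ∎

When $t_k$ increases, (15) alone allows $\rho_k$ to grow in proportion to $t_k$. The next theorem rules this out and is the main step.

[**Theorem 3**]: Take $T$ and $\kappa$ from (5), and put $N=8TJ$. Let $1\le i_0\le i_1\le i_2$, with $i_1-i_0\le N$ and $i_2-i_1\le N$. Suppose that $t_k$ is nonincreasing on $[i_0,i_1]$, and that $t_{k+1}=\kappa t_k$ for $i_1\le k<i_2$. If a vector $s$ and a number $\pi$ satisfy

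$$\rho_{i_0}\le\pi,\qquad\|u^{i_0}-U(s)\|\le\chi\pi,\qquad\max_{i_0\le k\le i_2}t_k\|s\|\le\pi, \tag{17}$$

then

$$\rho_{i_2}^2\le3\rho_{i_1}^2+300\,t_{i_2}^2\|s\|^2+\pi^2/64. \tag{18}$$

(*Proof*): Put $\delta=1/T$, and define

$$S=t_{i_2}\|s\|,\qquad Z=\max_{i_1\le k\le i_2}\rho_k^2,\qquad \bar Z=Z+\pi^2.$$

By Theorem 2, $\rho_k^2\le\bar Z$ on all of $[i_0,i_2]$.

*Step 1: distance to a reference point.* Start (14) from $s^{i_0}=s$. By (15) and (17), each increment in (16) is at most

$$2\chi\|p^{k+1}\|\big(t_k\|q^{k+1}\|+\pi\big)\le3\chi\bar Z.$$

Hence $d_k^2\le(\chi^2+6\chi N)\bar Z$ on $[i_0,i_2]$.

Now freeze the reference at $\bar s=s^{i_1}$, and let

$$D_k=\|u^k-U(\bar s)\|+\chi\|p^k\|\qquad(i_1\le k\le i_2).$$

By (14), $\|U(s^k)-U(\bar s)\|\le\|s\|\sum_{j=i_1}^{k-1}t_j\le Tt_k\|s\|$. Thus $D_k\le d_k+Tt_k\|s\|+\chi\rho_k$. Since $\chi\le N$,

$$D_k^2\le24\chi N\bar Z+3T^2t_k^2\|s\|^2. \tag{19}$$

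*Step 2: a potential for the rising phase.* Define

$$G_k=\Phi(\bar s,p^k)-\Phi(q^k,p^k)+\langle u^k,q^k-\bar s\rangle. \tag{20}$$

For iteration (2), $G_k$ is the optimality gap of $x^k$ for the objective $f(x)-\langle\bar s,Mx\rangle$ under the constraint $Ax=Ax^k$. Convexity in $q$ and (13) give

$$0\le G_k\le\langle u^k-\nabla_q\Phi(\bar s,p^k),\,q^k-\bar s\rangle\le D_k\|q^k-\bar s\|. \tag{21}$$

The potential is

$$V_k=\rho_k^2+12\delta\big(t_kG_k+\|p^k\|^2/2\big)\ge\rho_k^2. \tag{22}$$

Lemma 1 in the Appendix shows that, for $i_1\le k<i_2$,

$$V_{k+1}\le V_k+27\delta t_k^2\|\bar s\|^2+24\delta^3D_{k+1}^2. \tag{23}$$

*Step 3: summation.* From (21) and $\delta\le1/24$,

$$V_{i_1}\le\tfrac54\rho_{i_1}^2+12\delta(\rho_{i_1}+S)D_{i_1}\le2\rho_{i_1}^2+3S^2+60\delta^2D_{i_1}^2.$$

The geometric growth of $t_k$ gives $\delta\sum_{k=i_1}^{i_2}t_k^2\le t_{i_2}^2$. Summing (23) and inserting (19), we obtain

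$$Z\le2\rho_{i_1}^2+(3+180+27+72)S^2+\big(1440\chi N\delta^2+576\chi N^2\delta^3\big)\bar Z.$$

Since $N\delta=8J$, the coefficient of $\bar Z$ is at most $48384\chi J^2/T<1/200$. Substituting $\bar Z=Z+\pi^2$ and solving for $Z$ proves (18). ∎

[**Theorem 4**] (main result): Under Assumptions 1 and 2, iteration (2) with the schedule of Algorithm 1 satisfies

$$\operatorname{res}(x^k,\lambda^k)\le2^{1-J}R\qquad\text{for every }k\ge K,$$

where $K=1+4TJ(J+1)=O(\chi^2J^2+\chi J^4)$.

(*Proof*): We first show that every $\chi$-trajectory that follows (5)–(6) and satisfies (10) obeys

$$\rho_k\le2^{1-J}R\qquad(k\ge K). \tag{24}$$

Put $\omega=\kappa^{-4T}\le1/16$. For $1\le j\le J+1$, the quantity $\omega^{-(J+1-j)}$ equals $t_{k_j}$ when $j$ is odd, and $1/t_{k_j}$ when $j$ is even. Accordingly, define

$$r_j=\rho_{k_j}\quad(j\text{ odd}),\qquad r_j=\rho_{k_j}/t_{k_j}\quad(j\text{ even}).$$

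Each interval $[k_j,k_{j+1}]$ has length at most $N=8TJ$.

Let $u^*=U(0)$ and $\lambda^*=-\nabla_p\Phi(0,0)$. Monotonicity gives $\langle u^1-u^*,q^1\rangle+\langle\lambda^1-\lambda^*,p^1\rangle\ge0$. With $t_0=t_1=1$, (9) and (10) then imply

$$\|u^1-u^*\|^2+\|\lambda^1-\lambda^*\|^2+\rho_1^2\le R^2.$$

Apply Theorem 3 with $(i_0,i_1,i_2)=(1,1,k_1)$, $s=0$, and $\pi=R$. This gives $r_1^2\le4R^2$. Next apply it to the mirror, with indices $(1,k_1,k_2)$ and the same $s$ and $\pi$. The mirror residual at $k_1$ is at most $\omega r_1$, so

$$r_2^2\le3\omega^2r_1^2+R^2/64\le R^2.$$

Now let $2\le j\le J$. By passing to the mirror when $j$ is odd, we may assume that $t_k$ falls on $[k_{j-1},k_j]$ and rises on $[k_j,k_{j+1}]$. Choose

$$(i_0,i_1,i_2)=(k_{j-1},k_j,k_{j+1}),\qquad s=q^{i_0},\qquad\pi=r_{j-1}.$$

The first condition in (17) is an equality. The second follows from (13). The third holds because $t_k$ is largest at $i_0$. Furthermore,

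$$\rho_{i_1}\le\omega r_j,\qquad t_{i_2}\|s\|=\omega^2t_{i_0}\|q^{i_0}\|\le\omega^2r_{j-1}.$$

The last estimate is the reason for shrinking the amplitude. Theorem 3 yields

$$r_{j+1}^2\le3\omega^2r_j^2+(300\omega^4+1/64)r_{j-1}^2\le r_j^2/64+r_{j-1}^2/32.$$

By induction, $r_j^2\le4^{2-j}R^2$. Since $t_K=1$, we get $\rho_K=r_{J+1}\le2^{1-J}R$. Theorem 2 extends this to all $k\ge K$, proving (24).

For regular $f$, Theorem 1 shows that (24) applies to iteration (2). For general $f$, use the approximations of Lemma 2 in the Appendix. They keep the KKT pair, and hence $R$, fixed. For each $k$, their iterates converge to those of $f$, so (24) passes to the limit. Finally, (12) and $\|M\|\le1$ give $\operatorname{res}(x^k,\lambda^k)\le\rho_k$ when $t_k=1$. ∎

[**Theorem 5**]: Under Assumptions 1 and 2, there is a choice $\nu=O(J^2+\log H)$, depending only on $J$ and $H$, for which the output of Algorithm 2 has residual at most $2^{3-J}R$. The algorithm uses

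$$O\big(HJ^4(J^2+\log H)\big)$$

products with $A$ or $A^T$ and proximal steps of $f$.

(*Proof*): Write $w=(x,\lambda)$. Let $w^k$ be the computed iterates, and let $\bar w^k$ be the exact iterates of (7). Theorem 1(ii), (24), and Lemma 2 give $\operatorname{res}(\bar w^K)\le2^{1-J}R$, with $K=O(J^4)$.

An exact step is a resolvent of the monotone KKT operator in the norm

$$\|w\|_k^2=\mu_k\|x\|^2+\|\lambda\|^2/\mu_k.$$

It is therefore firmly nonexpansive in this norm and fixes $w^*$. In particular, it moves $w$ by at most $\|w-w^*\|_k$. Also, $\|w\|_{k+1}\le\sqrt\kappa\,\|w\|_k$.

The smooth part of the subproblem is $(\mu_k/H)$-strongly convex, and its gradient is Lipschitz with constant $L=2H\mu_k$. After $j$ steps from distance $d$, FISTA has objective error at most $2Ld^2/(j+1)^2$ [21, Thm. 10.34]. Each run thus halves the distance to the minimizer. Including the multiplier update, the error in step $k$ has $k$-norm at most $\zeta\|w^k-w^*\|_k$, where $\zeta=2^{1-\nu}H$. Induction gives

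$$\|w^k-w^*\|_k\le\kappa^{k/2}(1+\zeta)^kR,\qquad \|w^k-\bar w^k\|_k\le\kappa^{k/2}\big((1+\zeta)^k-1\big)R.$$

Since $\kappa^{K/2}\le\exp(2J(J+1)+1)$, some $\nu=O(J^2+\log H)$ ensures $\|w^K-\bar w^K\|\le e$, where $e=2^{-J}R$.

Choose $r$ with $A^T\bar\lambda^K+r\in\partial f(\bar x^K)$ and $\|r\|\le2e$. Then $\bar x^K=\operatorname{prox}_f(\bar x^K+A^T\bar\lambda^K+r)$, so the output $x^+$ satisfies $\|x^+-\bar x^K\|\le4e$. Hence $\|Ax^+-b\|\le6e$. Moreover, $A^T\lambda^K+x^K-x^+\in\partial f(x^+)$ and $\|x^K-x^+\|\le5e$. The residual is at most $\sqrt{61}\,e<8e$. ∎

For $f=0$ and square $A$ with $\|A\|=1$, problem (1) is a linear system with condition number $\chi(A)$. Up to logarithms, Theorem 5 therefore gives every separable convex objective the classical matrix–vector complexity of linear equations [23].

[**Corollary 1**]: Let $A_0\in\mathbb R^{m\times n}$ be totally unimodular with full row rank. Suppose that

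$$\min c^Tx\quad\text{s.t. }A_0x=b_0,\quad 0\le x\le h$$

has an optimal solution. Let the finite entries of $b_0,c,h$ be integers of magnitude at most $C\ge2$; entries of $h$ may be $+\infty$. For $0<\varepsilon\le1/2$, there is $J=O(\log(nC/\varepsilon))$ such that Algorithm 1, started at zero, returns a point at $\ell_\infty$-distance less than $\varepsilon$ from an optimal solution. One may take

- $\chi=\sqrt{mn}$ for ADMM (3);
- $\chi=m\lceil\|A_0\|\rceil$ for the linearized form with $A=A_0/\lceil\|A_0\|\rceil$.

The running time is polynomial in the input length and $\log(1/\varepsilon)$. If the optimum is unique, rounding the output gives it exactly.

(*Proof*): Let $f(x)=c^Tx+\iota_{[0,h]}(x)$. We have $A=PA_0$ and $b=Pb_0$, where $P=(A_0A_0^T)^{-1/2}$ for ADMM and $P=I/\lceil\|A_0\|\rceil$ for the linearized form. In both cases, $\|P^{-1}\|\le n$.

For every basis $B$, the matrices $A_{0,B}^{-1}$ and $A_{0,B}^{-1}A_0$ have entries in $\{0,\pm1\}$. When $AA^T=I$, we have $\|A_B^{-1}\|=\|A_{0,B}^{-1}A_0\|$. This gives both bounds on $\chi(A)$. An optimal basis gives a KKT pair with $R=O(n^3C)$. By Theorem 4, a choice $J=O(\log(nC/\varepsilon))$ makes the residual at most $\varepsilon/(2n^2)$.

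The output $x$ then satisfies $\|A_0x-b_0\|_1<\varepsilon$. It also minimizes $(c-r)^Tz$ over $\{z\in[0,h]:A_0z=A_0x\}$, for some $r$ with $\|r\|_1<1$.

Let $\hat x$ be an optimal solution of the original program nearest to $x$ in the $\ell_1$ norm. The vector $(\hat x-x,\ A_0x-b_0)$ lies in the kernel of the totally unimodular matrix $[A_0\ I]$. It is therefore a positive combination of kernel vectors that have entries in $\{0,\pm1\}$ and agree with it in sign.

Suppose that one of these has the form $(g,0)$. Then $g$ is a feasible direction at $x$, so $(c-r)^Tg\ge0$. The integer $c^Tg$ exceeds $-1$, and is thus nonnegative. A small step from $\hat x$ along $-g$ gives a nearer optimal solution, which is a contradiction.

Each vector in the combination therefore has a nonzero entry in its second block. The coefficients sum to at most $\|A_0x-b_0\|_1$, so $\|\hat x-x\|_\infty<\varepsilon$. A unique optimum is a vertex, and hence integral.

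Finally, each step of (3), or of the linearized form, is a piecewise affine map with rational coefficients of polynomial size. Polynomially many such steps can be carried out exactly in polynomial time. ∎

## VI. LOWER BOUNDS

### A. Nondecreasing penalties and dual momentum

In iteration (2), the dual momentum of [1] replaces $\lambda^k$ on both right-hand sides by

$$\hat\lambda^k=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1}),\qquad\lambda^{-1}=\lambda^0.$$

We allow any weights $\beta_k\in[0,1]$. For $0<\eta\le1$, consider

$$\min\ x_1+(1+\eta)x_2\quad\text{s.t. }(x_1+x_2)/\sqrt2=1,\quad x\ge0. \tag{25}$$

Here $AA^T=1$, so (2) is classical ADMM. We start at zero, which gives $R=2$, and we have $\chi(A)=\sqrt2$.

[**Theorem 6**]: On problem (25), $\operatorname{res}(x^k,\lambda^k)\ge\eta/2$ in each of the following cases.

(i) The penalties are nondecreasing, there is no momentum, $\eta=K^{-2}$, and $k\le K$.

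(ii) The penalties are nondecreasing, dual momentum is allowed, $\eta=K^{-3}$, and $k\le K$.

(iii) $\mu_k=\mu_0\kappa^k$ for some $\mu_0>0$ and $\kappa>1$, there is no momentum, $\eta=(1-1/\kappa)^2$, and $k$ is arbitrary.

Here $K$ is any positive integer, and the penalties may be tuned to the instance.

(*Proof*): Let $c=(1,1+\eta)$. The update is

$$x_i^{k+1}=\max\{0,\ x_i^k+v_k-c_i/\mu_k\},\qquad v_k=(1-Ax^k+\hat\lambda^k/\mu_k)/\sqrt2.$$

Hence $\Delta_k=x_1^k-x_2^k$ satisfies $0\le\Delta_{k+1}\le\Delta_k+\eta/\mu_k$. We claim that $\Delta_k\le1/\sqrt2$ in the stated range.

This is clear if $x^k$ stays zero. Otherwise, let $j$ be the first index with $x^{j+1}\ne0$. Then

$$\hat\lambda^j+\mu_j>\sqrt2. \tag{26}$$

Without momentum, the left side is $\sum_{i\le j}\mu_i$.

In case (i), (26) gives $\mu_j>\sqrt2/K$. Thus $\Delta_k\le\eta K^2/\sqrt2$.

In case (ii), the left side of (26) is a sum of $j+1\le K$ increments. Each is at most the previous one plus the current penalty, and hence at most $K\mu_j$. Thus $\mu_j>\sqrt2/K^2$ and $\Delta_k\le\eta K^3/\sqrt2$.

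In case (iii), $\mu_j>\sqrt2(1-1/\kappa)$. Thus $\sum_{i\ge j}1/\mu_i<(1-1/\kappa)^{-2}/\sqrt2$.

The claim follows in all three cases. If $x_2^k=0$, it gives $Ax^k\le1/2$, so the residual is at least $1/2$. Otherwise both coordinates are positive and $\partial f(x^k)=\{c\}$. The distance from $c$ to the range of $A^T$ is $\eta/\sqrt2$. ∎

Scaling the costs or the right-hand side of (25) only rescales the penalties and the iterates. Thus, for costs $(K^2,K^2+1)$ and the constraint $x_1+x_2=1$, every nondecreasing schedule without momentum keeps $x_1-x_2\le1/2$ for $K$ iterations. The optimum is $(1,0)$, and $K$ is exponential in the input length. Corollary 1 solves the same program in a number of iterations polynomial in $\log K$.

### B. Arbitrary preset penalties

[**Theorem 7**]: Fix $K\ge1$ and any positive penalties $\mu_0,\dots,\mu_{K-1}$ for iteration (2).

(i) For every $\chi\ge\sqrt2$, there are a separable instance with $AA^T=I$ and $\chi(A)=\chi$, and a starting point with $R>0$, such that

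$$\operatorname{res}(x^K,\lambda^K)\ge\chi^{-1}(1-\chi^{-2})^{K/2}R.$$

Guaranteeing residual $\varepsilon R$ therefore requires $K\ge\chi^2\ln(1/(\chi\varepsilon))$.

(ii) There are a $2\times2$ RPCA instance, with $x=(L,E)$, $f(x)=\|L\|_*+\gamma\|E\|_1$, and $Ax=(L+E)/\sqrt2$, and a starting point with $R>0$, such that

$$\operatorname{res}(x^K,\lambda^K)\ge R/(5\sqrt K).$$

(*Proof*): (i) Let $a=1/\chi$, $A=(a,\sqrt{1-a^2})$, $b=0$, and $f=\iota_{\{x_2=0\}}$. On points $x=(\xi,0)$, the iteration is

$$\xi^{k+1}=(1-a^2)\xi^k+a\lambda^k/\mu_k,\qquad\lambda^{k+1}=\lambda^k-\mu_ka\xi^{k+1}. \tag{27}$$

Its determinant is $1-a^2$ for every $\mu_k$. The product of $K$ steps thus has a singular value of at least $(1-a^2)^{K/2}$. Start at the corresponding right singular vector. The residual equals $a\|(\xi,\lambda)\|$, which gives the first claim. The second follows from $-\ln(1-a^2)\le2a^2$.

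(ii) For $0<\phi<\pi/4$, let $w=(\cos\phi,\sin\phi)^T$, and let $w_\perp$ be a unit vector orthogonal to $w$. Set

$$\gamma=\cos^2\phi,\qquad x^*=\tau(ww^T,\ e_1e_1^T),\qquad\lambda^*=\sqrt2\,ww^T,\qquad b=Ax^*.$$

This is a KKT pair for every $\tau>0$. Put $g^*=A^T\lambda^*$, and let $\Pi_{\mathcal S}$ be the orthogonal projection onto

$$\mathcal S=\{L:w_\perp^TLw_\perp=0\}\times\operatorname{span}(e_1e_1^T).$$

As $\tau\to\infty$, the singular directions of $\tau ww^T+X$ tend to those of $w$ and $w_\perp$, uniformly for bounded $X$. The signed second singular value, which is the determinant divided by the first, tends to $w_\perp^TXw_\perp$. Also, all entries of $ww^T$ except the $(1,1)$ entry are smaller than $\gamma$ in magnitude. The thresholding formulas therefore give, for fixed $t>0$ and all sufficiently small $z$,

$$\operatorname{prox}_{tf}(x^*+tg^*+z)-x^*\longrightarrow\Pi_{\mathcal S}z. \tag{28}$$

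Likewise, $\Pi_{\mathcal S}(g-g^*)\to0$ uniformly over $g\in\partial f(x)$ when $x-x^*$ is bounded.

The angle $\theta$ between $e_1e_1^T$ and the first factor of $\mathcal S$ satisfies $\sin\theta=\sin^2\phi$. Hence $A$ restricted to $\mathcal S$ has the singular value $a=\sin(\theta/2)$. This takes every value in $(0,\sin(\pi/12))$, so we can choose $a=1/(4\sqrt K)$.

Along the corresponding pair of singular vectors, the limiting iteration for the errors is (27). Choose the initial error as in (i), small enough that (28) applies at all $K$ steps. Then

$$\liminf_{\tau\to\infty}\operatorname{res}(x^K,\lambda^K)\ge a(1-a^2)^{K/2}R>R/(5\sqrt K).$$

A sufficiently large $\tau$ completes the proof. ∎

## VII. CONCLUSION

For separable convex problems with a KKT point, sweeping a geometric penalty in both directions gives ADMM a polylogarithmic iteration bound that is independent of the objective. For totally unimodular linear programs, this yields polynomial time. Nondecreasing penalties cannot achieve such a bound, even with dual momentum, and preset schedules cannot extend it to the nuclear norm.

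These are worst-case results. The constant in (5) is large, and we make no claim about the practical speed of this particular schedule. The best power of $\log(1/\varepsilon)$ remains open, as does the number of reversals that a schedule must contain.

## APPENDIX

(*Lemma 1*). If $t_{k+1}=(1+\delta)t_k$ and $0<\delta\le1/(24\chi^2)$, then (23) holds.

(*Proof*): Drop the index $k$, and use primes for index $k+1$. Put

$$Q=t\|q'\|,\qquad \sigma=t\|\bar s\|,\qquad\alpha_1=\|p'-p\|,\qquad\alpha_2=t\|q'-q\|.$$

Concavity in $p$ and the bound on the mixed Hessian give

$$\Phi(\bar s,p')-\Phi(\bar s,p)\le-\langle\lambda,p'-p\rangle+\chi\|q-\bar s\|\alpha_1.$$

Passing through the point $(q',p)$, convexity in $q$ and concavity in $p$ give

$$\Phi(q,p)-\Phi(q',p')\le\langle u,q-q'\rangle+\langle\lambda',p'-p\rangle.$$

Inserting both inequalities into (20) yields

$$G'-G\le\langle u'-u,q'-\bar s\rangle+\langle\lambda'-\lambda,p'-p\rangle+\chi\|q-\bar s\|\alpha_1.$$

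Multiply by $t$ and use (9). Since $-\langle p',p'-p\rangle\le(\|p\|^2-\|p'\|^2)/2$ and $t\|q-\bar s\|\le Q+\sigma+\alpha_2$,

$$\begin{aligned}\big(tG'+\tfrac12\|p'\|^2\big)-\big(tG+\tfrac12\|p\|^2\big)&\le-Q^2+Q\sigma+\chi\alpha_1(Q+\sigma+\alpha_2)\\&\le-\tfrac12Q^2+2\sigma^2+2\chi^2(\alpha_1^2+\alpha_2^2).\end{aligned}$$

The second line uses $xy\le x^2/4+y^2$ three times, and $\chi\alpha_1\alpha_2\le\chi^2(\alpha_1^2+\alpha_2^2)/2$.

Multiply by $12\delta$ and add (15). Because $24\delta\chi^2\le1$, the terms in $\alpha_1$ and $\alpha_2$ are absorbed:

$$\|p'\|^2+Q^2+12\delta\big(tG'+\tfrac12\|p'\|^2\big)\le V-6\delta Q^2+24\delta\sigma^2. \tag{29}$$

Replacing $t$ by $(1+\delta)t$ turns the left side into $V'$. By (21), the resulting increase is

$$\begin{aligned}(2\delta+\delta^2)Q^2+12\delta^2tG'&\le3\delta Q^2+12\delta^2(Q+\sigma)D'\\&\le6\delta Q^2+3\delta\sigma^2+24\delta^3D'^2.\end{aligned}$$

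Adding this to (29) proves (23). ∎

(*Lemma 2*). Under Assumption 1, there are regular separable functions $f^\epsilon$ with the same KKT pair $(x^*,\lambda^*)$ such that, as $\epsilon\to0$, each iterate of (2) or of the exact iteration (7) converges to the corresponding iterate for $f$.

(*Proof*): Work in one coordinate $i$, and let $g^*=A^T\lambda^*$. The map $\varphi=\operatorname{prox}_{f_i}$ is nondecreasing and $1$-Lipschitz, and $\varphi(x_i^*+g_i^*)=x_i^*$. For $0<\epsilon<1/2$, let $\tilde\varphi^\epsilon$ be its mollification at scale $\epsilon$, and set

$$\varphi^\epsilon(z)=(1-2\epsilon)\tilde\varphi^\epsilon(z)+\epsilon z+c_\epsilon.$$

Choose $c_\epsilon$ so that $\varphi^\epsilon(x_i^*+g_i^*)=x_i^*$. Then $\epsilon\le(\varphi^\epsilon)'\le1-\epsilon$, and $\varphi^\epsilon\to\varphi$ locally uniformly. Define $f_i^\epsilon$ by $(f_i^\epsilon)'=(\varphi^\epsilon)^{-1}-\mathrm{id}$. It is regular, and $(f_i^\epsilon)'(x_i^*)=g_i^*$.

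For any $t>0$, we have $\operatorname{prox}_{tf_i^\epsilon}(z)=\varphi^\epsilon(v)$, where $v$ solves

$$\varphi^\epsilon(v)+t\big(v-\varphi^\epsilon(v)\big)=z.$$

The same description holds for $f_i$ and $\varphi$. The left side has slope at least $\min(1,t)$, so the solutions converge. Thus $\operatorname{prox}_{tf^\epsilon}\to\operatorname{prox}_{tf}$ pointwise. These maps are nonexpansive, so the claim for (2) follows by induction on $k$.

The minimizer in (7) is the fixed point of a proximal gradient map whose contraction factor is less than one and does not depend on $f$. These maps converge pointwise, so their fixed points converge. The same induction proves the claim for (7). ∎
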